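\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}
\newcommand{\hel}{\mathsf h}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}

\title{Certifying Gibbs states against arbitrary Hamiltonians\\ by cooling towards the ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether an unknown $n$-qubit Hamiltonian $H$ has the same Gibbs states as a known target $K$. At a single temperature this can take exponentially many copies, and existing efficient algorithms assume that $H$ is local. We show that control of the temperature can replace every structural assumption on $H$.

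The tester receives Gibbs states of $H$ at inverse temperatures of its choice in $[0,B]$. Error is measured in the temperature-constrained distance of Abbas et al., the largest trace distance over this interval. Assume that $B\opn{K}$ and $1/\eps$ are at most exponential in $n$. If the coldest Gibbs state of the target has entropy at most a small multiple of $\eps^2$, then $O(n^2/\eps^4)$ single-copy measurements of $K$ certify all of its Gibbs states to error $\eps$, including those of extensive entropy. We prove a matching lower bound for a non-interacting target and $\eps\geq 2^{-cn}$.

For a general target and $1/\poly(n)\leq\eps\leq1/4$, we show that polynomially many copies suffice \emph{if and only if} the coldest Gibbs state of the target has an eigenvalue of at least $1/\poly(n)$. For sparse targets with bounded coefficients, known free energies and polynomial $B$, we give a polynomial-time version of the low-entropy test that uses only single-qubit measurements. It turns Hamiltonian learners into algorithms that check their own ansatz.

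The method is calorimetry. The response of any observable to temperature gives a lower bound on the entropy of a Gibbs state, even when its Hamiltonian is unknown.
\end{abstract}

\section{Introduction}

Algorithms that characterise a quantum system from its thermal states or its dynamics start from a promise, usually that the Hamiltonian is local \cite{AAKS,HKT,BLMT} or sparse \cite{Abbas}. Abbas, Cerrato, Escudero Guti\'errez, Grinko, Mele and Sinha \cite{Abbas} argued that the error of such algorithms should be measured in operational worst-case distances. For systems in equilibrium, they proposed to compare Gibbs states over a whole range of temperatures, and they asked what can be achieved in this distance from copies of Gibbs states.

A worst-case guarantee is only as reliable as the promise behind it, and at a fixed temperature the promise generally cannot be checked. If the Gibbs state has extensive entropy, a random perturbation of the energy levels changes it by a constant in trace distance and goes unnoticed for exponentially many copies. However, the distance of \cite{Abbas} concerns a family of states, all generated by one operator. This suggests the following question.

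\begin{quote}
\centering\emph{Can the family of Gibbs states of a Hamiltonian\\ be easier to certify than its individual members?}
\end{quote}

We show that it can be exponentially easier, and we determine for which targets the cost is polynomial.

\subsection{Problem statement}

An $n$-qubit Hamiltonian $H$ has Gibbs states $\rho_H(\beta)=e^{-\beta H}/\Tr[e^{-\beta H}]$, whose von Neumann entropies we denote by $S_H(\beta)$. The temperature-constrained distance of \cite{Abbas} is
\[
d_B(H,K)=\max_{\beta\in[0,B]}\tfrac12\trn{\rho_H(\beta)-\rho_K(\beta)}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Thermal Certification:} Let $K$ be a known $n$-qubit Hamiltonian, and let $B,\eps>0$. Let $H$ be an arbitrary unknown $n$-qubit Hamiltonian. Using copies of $\rho_H(\beta)$ at chosen values $\beta\in[0,B]$, accept if $H=K$ and reject if $d_B(H,K)\geq\eps$, in both cases with probability $\geq0.9$.
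\end{minipage}}
\end{center}

No locality, sparsity, gap or norm bound is assumed for $H$. The model does assume that the copies are Gibbs states of one Hamiltonian at the requested temperatures.

\subsection{Main result}

In the introduction we take $B\opn K$ and $1/\eps$ to be at most $2^{O(n)}$. The main text covers all values. Throughout, $c>0$ denotes a small universal constant. Our main result is the following (see Theorems~\ref{thm:main} and~\ref{thm:lbmain} for formal statements).

\begin{result}[Optimal certification by cooling]\label{res:main}
Let $K$ be any $n$-qubit Hamiltonian with $S_K(B)\leq c\eps^2$. Then Thermal Certification can be solved with $O(n^2/\eps^4)$ copies. The temperatures are fixed in advance, and the only operation performed on a copy is a measurement of $K$.

For $K=\sum_{i}|1\rangle\langle1|_i$, $B\geq1/2$ and $2^{-cn}\leq\eps\leq1/12$, every algorithm needs $\Omega(n^2/\eps^4)$ copies, even with adaptive temperatures and collective measurements.
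\end{result}

The entropy condition concerns only the target. If $K$ has a unique ground state and spectral gap $g$, it holds for some $B=O((n+\log(1/\eps))/g)$. For the non-interacting target above, some $B=O(\log(n/\eps))$ is enough. The conclusion covers all higher temperatures, where the states can be highly mixed and can pass through phase transitions.

One need not cool all the way to a nearly pure state. The next result says how far is necessary (see Theorems~\ref{thm:general} and~\ref{thm:lbcold}).

\begin{result}[How cold is cold enough]\label{res:cold}
Let $K$ be any $n$-qubit Hamiltonian, let $\eps\leq1/4$, and let $p=\opn{\rho_K(B)}$. Then Thermal Certification can be solved with $\poly(n,1/\eps,1/p)$ copies, measured at most two at a time, and it requires $\Omega(1/\sqrt p)$ copies.
\end{result}

These two results count copies. Their algorithms use spectral information about $K$, which may be hard to compute. For sparse targets we reduce this requirement to knowledge of the free energy (see Theorem~\ref{thm:efficient} and Corollary~\ref{cor:learning}).

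\begin{result}[Learning that checks its ansatz]\label{res:learn}
Fix $s$ non-identity Pauli strings, and let $\mathcal C$ be the set of their combinations with coefficients in $[-1,1]$. Let $B\geq1$. There is an algorithm that makes single-qubit measurements on Gibbs states, runs in time $\poly(n,s,B,1/\eps)$ given approximate free energies of its own hypothesis, and either rejects or outputs some $K\in\mathcal C$. Each of the following holds with probability $\geq0.9$.
\begin{enumerate}
\item Whatever $H$ is, the algorithm does not output a $K$ with $d_B(H,K)\geq\eps$.
\item If $H\in\mathcal C$ and $S_H(B)\leq c\eps^2$, the algorithm does not reject.
\end{enumerate}
\end{result}

The same check applies to the learner of \cite{Abbas} for sparse Hamiltonians of unknown support. If $\opn H$ is polynomially bounded and error is measured in the $\ell_2$-norm of the Pauli coefficients, a variant with a smaller entropy threshold needs no free energies.

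\subsection{Techniques}

\subsubsection{Upper bounds for certification}

The relative entropy between the actual and the intended state is
\begin{equation}\label{eq:free}
D(\rho_H(\beta)\|\rho_K(\beta))=\beta\Tr[\rho_H(\beta)K]+\ln\Tr[e^{-\beta K}]-S_H(\beta).
\end{equation}
The first term can be measured and the second is known. What is missing is a \emph{lower} bound on the entropy.

\paragraph{Calorimetry with an unknown Hamiltonian.}
In the laboratory, entropy is found by integrating the heat capacity upwards from low temperature. We cannot measure the heat capacity, because we do not know which observable is the energy. But if the statistics of \emph{any} measurement respond strongly to temperature, the heat capacity must be large. So if the statistics of $K$ behave as predicted between $\beta$ and $B$, then
\[
S_H(\beta)-S_H(B)\gtrsim S_K(\beta)-S_K(B).
\]
When $S_K(B)\approx0$, the trivial bound $S_H(B)\geq0$ gives $S_H(\beta)\gtrsim S_K(\beta)$, and \eqref{eq:free} is small.

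\paragraph{Reaching the optimal rate.}
An entropy of order $n$ must be bounded to additive error $\eps^2$, with no control on the tails of the measured distributions. We use an exact formula for the entropy difference between two temperatures, so there is no discretisation error. We choose relative temperature steps $t_k$ with $\sum_k1/t_k=O(n)$, and we use an estimator whose one-sided guarantee holds for every distribution. A dimension-free interpolation inequality then extends the guarantee from the sampled temperatures to the whole interval.

\subsubsection{Lower bounds for certification}

We shift the energy levels of $K$ by independent random signs of size $\gamma$. Until a level is observed twice, the tester sees only averaged Boltzmann weights. If all levels are rare, this proves the lower bound in Result~\ref{res:cold}.

If the tester can cool to the ground state, the perturbation has to be switched off at low energy, which leaves a calorimetric signal. We cancel this signal to first order, at every temperature simultaneously, by a deterministic correction of the energies. What remains carries $O(\gamma^4/n^2)$ information per copy.

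\subsection{Relation to previous work}

Certifying a general mixed state takes $\Theta(2^n/\eps^2)$ copies \cite{OW,BOW}. Unique ground states of gapped local Hamiltonians can be certified against arbitrary states by measuring the energy \cite{Cramer,Hangleiter}. Result~\ref{res:main} carries a guarantee of this kind up to all temperatures, provided that the device is thermal.

\paragraph{Direct comparison with prior work.}
The closest result is due to Bluhm et al.\ \cite{Ising,Local}, who certify Gibbs states efficiently when \emph{both} Hamiltonians are promised to be $k$-local. They need only one temperature and no entropy condition, so neither set of hypotheses contains the other. To the best of our knowledge, Result~\ref{res:main} is the first polynomial bound for certifying Gibbs states of extensive entropy in trace distance against unrestricted Hamiltonians. Locality can be tested from time evolution in an average-case norm \cite{BCO}, but time evolution cannot efficiently certify in $d_B$ (Theorem~\ref{thm:dyn}). Table~\ref{tab} summarises the comparison.

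\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Unknown object & Access & Worst-case cost\\\hline
\cite{OW,BOW} & any state & one state & $\Theta(2^n/\eps^2)$\\
\cite{Ising} & $2$-local Hamiltonian & one temperature & $\widetilde O(n^4\beta^2/\eps^4)$\\
Theorem~\ref{thm:dyn} & any Hamiltonian & time evolution & $\Omega(2^{n/2}/n)$\\
Result~\ref{res:main} & any Hamiltonian & $\beta\leq B$, with $S_K(B)\leq c\eps^2$ & $\Theta(n^2/\eps^4)$\\\hline
\end{tabular}
\caption{Cost of certification, in total evolution time for the third row and in copies otherwise. The first two rows certify one state, and the last two certify in $d_B$.}\label{tab}
\end{table}

\paragraph{Origin of the tools.}
Calorimetric entropy measurements are classical \cite{GS}, and the relation between heat capacity and Fisher information is standard in thermometry \cite{Correa}. Cooling schedules adapted to a partition function come from approximate counting \cite{SVV}. We also use the variational bound of \cite{NWJ}, a mean estimator in the style of Catoni \cite{Catoni}, the reduction of Nussbaum and Szko{\l}a \cite{NS}, and random perturbations as in uniformity testing \cite{Paninski}.

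The integration by parts in Section~\ref{sec:efficient} is that of score matching \cite{Hyv}, taken along a path of distributions as in \cite{Choi}. Other forms of score matching and of fluctuation--dissipation relations have been used to learn quantum Hamiltonians within an ansatz \cite{DL,PSA}. Our point is that the normally unknown constant in the loss is an entropy drop, so the loss becomes a certificate. The form of guarantee in Result~\ref{res:learn} follows testable learning \cite{RV}.

\subsection{Future work}
\begin{enumerate}
\item \textbf{Optimal learning.} Result~\ref{res:learn} is polynomial, but we have not optimised it. We do not settle the question of \cite{Abbas} about the optimal number of copies for learning in $d_B$.
\item \textbf{The dependence on $p$.} What is the right exponent in Result~\ref{res:cold}, and are two-copy measurements necessary?
\item \textbf{Imperfect thermalisation.} Our test tolerates inverse-polynomial errors in each copy (Remark~\ref{rem:robust}). What can be certified when the errors are larger?
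\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
We write $\|A\|_2=(\Tr[A^\dagger A])^{1/2}$, and $\|A\|_{\ell_2}=2^{-n/2}\|A\|_2$ for the $\ell_2$-norm of the Pauli coefficients. A Hamiltonian is $s$-sparse if it has at most $s$ non-zero Pauli coefficients. The entropy $S$ and the relative entropy $D$ use natural logarithms. The Hellinger distance is $\hel(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2$. Maxima and minima of commuting operators are taken in a common eigenbasis.

\subsection{Gibbs states}
Let $Z_H(\beta)=\Tr[e^{-\beta H}]$. The symbols $\langle\cdot\rangle_\beta$ and $\Var_\beta$ always refer to the state $\rho_H(\beta)$. Differentiation gives
\begin{equation}\label{eq:thermo}
(\ln Z_H)'=-\langle H\rangle_\beta,\qquad(\ln Z_H)''=\Var_\beta(H),\qquad S_H'=-\beta\Var_\beta(H).
\end{equation}
In particular, $S_H$ is non-increasing, and $S_H(0)=n\ln2$. The observable $-\ln\rho_H(\beta)\geq0$ exceeds $n\ln2+x$ with probability at most $e^{-x}$, so
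\begin{equation}\label{eq:heat}
\beta^2\Var_\beta(H)\leq(n\ln2+\sqrt2)^2\leq5n^2.
\end{equation}
We also have
\begin{equation}\label{eq:Dop}
D(\rho_H(\beta)\|\rho_K(\beta))=\beta\langle K-H\rangle_\beta+\ln\frac{Z_K(\beta)}{Z_H(\beta)}\leq2\beta\opn{H-K}.
\end{equation}

\subsection{Useful facts and lemmas}
Let $A$ and $A'$ be self-adjoint, with eigenpairs $(a_i,u_i)$ and $(a'_j,v_j)$. For real functions $f$ and $g$,
\begin{equation}\label{eq:NS}
\|f(A)-g(A')\|_2^2=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,(f(a_i)-g(a_j'))^2.
\end{equation}
As in \cite{NS}, this transfers scalar inequalities to non-commuting operators. For instance, $(\sqrt x-\sqrt y)^2\leq x\ln(x/y)-x+y$ gives, for every state $\rho$ and every $A>0$,
\begin{equation}\label{eq:helD}
\|\sqrt\rho-\sqrt A\|_2^2\leq\Tr[\rho(\ln\rho-\ln A)]+\Tr[A]-1.
\end{equation}
Together with the Cauchy--Schwarz inequality, it yields $\frac12\trn{\rho-\sigma}\leq\hel(\rho,\sigma)\leq\sqrt{D(\rho\|\sigma)}$.

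For states $\rho,\rho'$ and every $Q>0$, we have
\begin{equation}\label{eq:var}
D(\rho\|\rho')\geq\Tr[\rho\ln Q]+1-\Tr[\rho'Q].
\end{equation}
To see this, apply data processing to a measurement of $Q$, and then use $x\ln(x/y)\geq x\ln q+x-yq$.

Finally, we use the following bound from \cite[Section 5.2.1]{Abbas}: for self-adjoint $A$ and $A'$,
\begin{equation}\label{eq:lip}
\left\|\frac{e^A}{\Tr e^A}-\frac{e^{A'}}{\Tr e^{A'}}\right\|_{\mathrm{tr}}\leq\opn{A-A'}.
\end{equation}

\section{Upper bound for certification}

\subsection{Witnessing an entropy difference}

The next lemma bounds an entropy difference from below by two expectation values. The observables involved do not depend on $H$.

\begin{lemma}\label{lem:witness}
Let $\beta>0$, $t\in(0,1)$, $\rho=\rho_H(\beta)$ and $\rho'=\rho_H((1-t)\beta)$. For $Q>0$, define
\[
U(Q)=-\ln Q+(1-t)(\Id-Q),\qquad V(Q)=\Id-Q^{-1}+(1-t)\ln Q.
\]
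Then
\[
t\,(S(\rho')-S(\rho))\geq\Tr[\rho\,U(Q)]+\Tr[\rho'\,V(Q)],
\]
with equality if $Q=\rho'\rho^{-1}$.
\end{lemma}
\begin{proof}
Put $x=\beta\Tr[(\rho'-\rho)H]$. Then
\[
D(\rho\|\rho')=S(\rho')-S(\rho)-(1-t)x,\qquad D(\rho'\|\rho)=S(\rho)-S(\rho')+x.
\]
Eliminating $x$ gives
\[
t\,(S(\rho')-S(\rho))=D(\rho\|\rho')+(1-t)D(\rho'\|\rho).
\]
Apply \eqref{eq:var} to the first term with $Q^{-1}$ and to the second with $Q$. Since $\rho$ and $\rho'$ commute, both bounds are equalities for $Q=\rho'\rho^{-1}$.
\end{proof}

\subsection{Interpolating between temperatures}

Two Hamiltonians whose Gibbs states agree at two temperatures may disagree in between. We show that this cannot happen if the two states of the target overlap substantially.

\begin{lemma}\label{lem:interp}
Let $0<a<b\leq2a$, and suppose that $\trn{\rho_K(a)-\rho_K(b)}\leq1$. If $\hel(\rho_H(\beta),\rho_K(\beta))\leq\xi$ for $\beta\in\{a,b\}$, then $\hel(\rho_H(\beta),\rho_K(\beta))\leq30\xi$ for all $\beta\in[a,b]$.
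\end{lemma}
\begin{proof}
Since $\hel\leq\sqrt2$, we may assume that $\xi\leq1/20$. By adding multiples of the identity, first to $K$ and then to $H$, we arrange that $Z_K(a)=Z_K(b)=Z_H(a)=:Z$. Define
\[
F_\beta=e^{-\beta H/2}/\sqrt Z,\qquad G_\beta=e^{-\beta K/2}/\sqrt Z,\qquad\lambda=\|F_b\|_2.
\]
The hypotheses read $\|F_a-G_a\|_2\leq\xi$ and $\|F_b/\lambda-G_b\|_2\leq\xi$.

We first show that $\lambda$ is close to $1$. Let $(E_i,u_i)$ and $(E'_j,v_j)$ be the eigenpairs of $H$ and $K$, and set
\[
\omega_{ij}=|\langle u_i|v_j\rangle|^2\min\{e^{-aE_j'},e^{-bE_j'}\}/Z,\qquad r_{ij}=e^{-a(E_i-E_j')/2}.
\]
Then $\sum_{i,j}\omega_{ij}=1-\frac12\trn{\rho_K(a)-\rho_K(b)}\geq1/2$. By \eqref{eq:NS},
\[
\sum_{i,j}\omega_{ij}\Big[(r_{ij}-1)^2+(r_{ij}^{b/a}/\lambda-1)^2\Big]\leq2\xi^2.
\]
So for some pair $(i,j)$, both $r_{ij}$ and $r_{ij}^{b/a}/\lambda$ are within $2\xi$ of $1$. As $b/a\leq2$,
\[
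\frac{(1-2\xi)^2}{1+2\xi}\leq\lambda\leq\frac{(1+2\xi)^2}{1-2\xi}.
\]
Hence $|\lambda-1|\leq7\xi$ and $\|F_b-G_b\|_2\leq8\xi$.

Now fix $\beta\in[a,b]$. For real $E$ and $E'$, write
\[
f(\beta)=|e^{-\beta E/2}-e^{-\beta E'/2}|=e^{-\beta\min\{E,E'\}/2}\,\big(1-e^{-\beta|E-E'|/2}\big).
\]
If $\min\{E,E'\}\leq0$, both factors are non-decreasing, so $f(\beta)\leq f(b)$. Otherwise the first factor decreases, while the second is concave and vanishes at $0$, so $f(\beta)\leq2f(a)$. By \eqref{eq:NS},
\[
\|F_\beta-G_\beta\|_2^2\leq4\|F_a-G_a\|_2^2+\|F_b-G_b\|_2^2\leq68\xi^2.
\]
Moreover, $\|G_\beta\|_2^2\geq\sum_{i,j}\omega_{ij}\geq1/2$. Normalising $F_\beta$ and $G_\beta$ gives
\[
\hel(\rho_H(\beta),\rho_K(\beta))\leq\frac{2\|F_\beta-G_\beta\|_2}{\|G_\beta\|_2}\leq30\xi.\qedhere
\]
\end{proof}

We call $B=\beta_0>\dots>\beta_L>0$ a \emph{$\delta$-schedule} for $K$ if $\beta_L\opn K\leq\delta$ and, for all $k<L$,
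\[
\beta_k\leq2\beta_{k+1}\qquad\text{and}\qquad\trn{\rho_K(\beta_k)-\rho_K(\beta_{k+1})}\leq1.
\]
Given a schedule, we write $\rho_k=\rho_H(\beta_k)$ and $\sigma_k=\rho_K(\beta_k)$.

\begin{corollary}\label{cor:grid}
For every $\delta$-schedule, $d_B(H,K)\leq30\max_k\hel(\rho_k,\sigma_k)+3\sqrt\delta$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:interp} covers $[\beta_L,B]$. Let $\beta\leq\beta_L$ and $\pi=\Id/2^n$. By \eqref{eq:Dop}, $\hel(\rho_K(\beta),\pi)\leq\sqrt{2\delta}$. The logarithmic derivative of $\Tr\sqrt{\rho_H(\beta)}$ is $(\langle H\rangle_\beta-\langle H\rangle_{\beta/2})/2\leq0$, so $\hel(\rho_H(\beta),\pi)\leq\hel(\rho_L,\pi)$. The triangle inequality now gives $\hel(\rho_H(\beta),\rho_K(\beta))\leq\hel(\rho_L,\sigma_L)+2\sqrt{2\delta}$.
\end{proof}

\subsection{Choosing the temperatures}

A step of relative size $t$ in Lemma~\ref{lem:witness} amplifies statistical errors by $1/t$. We therefore need a schedule for which the sum of these factors is small.

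\begin{lemma}\label{lem:schedule}
For every $K$, $B>0$ and $\delta\in(0,1)$, there are $t_0,\dots,t_L\in(0,1/8]$ with the following properties. Define $\beta_0=B$ and, for $0\leq k\leq L$,
\begin{gather*}
\beta_{k+1}=(1-t_k)\beta_k,\qquad X_k=t_k\beta_k(K-\Tr[\sigma_kK]),\\
R_k=\sigma_{k+1}\sigma_k^{-1},\qquad M_k=\max\{R_k,R_k^{-1}\}.
\end{gather*}
Then:
\begin{enumerate}
\item $\beta_0,\dots,\beta_L$ is a $\delta$-schedule for $K$;
\item $|X_k|\leq M_k$, $\Tr[\sigma_kM_k^2]\leq20$ and $\Tr[\sigma_{k+1}M_k^2]\leq20$;
\item $\sum_{k=0}^L1/t_k=O(n+\ln(2+B\opn K/\delta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\beta_k$, let $\eta_k$ be the largest $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
\eta\,\big(S_K(\beta_ke^{-\eta})-S_K(\beta_ke^{\eta})\big)\leq1,
\end{equation}
and put $t_k=\eta_k/8$. Let $L$ be the first index with $\beta_L\opn K\leq\delta$. It exists because $\eta_k\geq1/n$.

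\emph{Moments.} Let $\psi=\ln Z_K$ and $J=[\beta_ke^{-\eta_k},\beta_ke^{\eta_k}]$. By \eqref{eq:thermo} and \eqref{eq:eta}, $\int_J\psi''\leq e/(\beta_k\eta_k)$. Both points $x=\beta_k(1\mp\eta_k/2)$ lie in $J$, so
\[
\ln\Tr[\sigma_ke^{\pm4X_k}]=\psi(x)-\psi(\beta_k)-(x-\beta_k)\psi'(\beta_k)\leq|x-\beta_k|\int_J\psi''\leq\frac e2<\ln4.
\]
We have $R_k=e^{X_k}/z$ with $z=\Tr[\sigma_ke^{X_k}]$, and Jensen's inequality gives $1\leq z\leq\sqrt2$. Hence $|X_k|\leq\ln M_k+\ln\sqrt2\leq M_k$. Also $\Tr[\sigma_kR_k^4]\leq4$ and $\Tr[\sigma_kR_k^{-4}]\leq16$, so $\Tr[\sigma_kM_k^4]\leq20$. Since $M_k\geq\Id$ and $\sigma_{k+1}\leq\sigma_kM_k$, item 2 follows. Item 1 follows from
\[
\trn{\sigma_k-\sigma_{k+1}}^2\leq\Tr[\sigma_kR_k^2]-1\leq1.
\]

\emph{Total cost.} A step with $\eta_k=1$ multiplies $\beta_k$ by $7/8$, so there are $O(\ln(2+B\opn K/\delta))$ such indices. For the remaining indices, \eqref{eq:eta} is an equality. In other words, $1/\eta_k$ is the entropy lost while $\ln\beta$ crosses the interval $I_k=[\ln\beta_k-\eta_k,\ln\beta_k+\eta_k]$.

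Go through these intervals from shortest to longest, and keep an interval if it is disjoint from all those kept before. The total entropy loss is at most $n$, so the kept intervals satisfy $\sum1/\eta_k\leq n$. Every $I_l$ meets some kept $I_k$ with $\eta_k\leq\eta_l$.

Fix a kept $I_k$ and an integer $j\geq0$, and consider the $I_l$ that meet $I_k$ and satisfy $2^j\eta_k\leq\eta_l<2^{j+1}\eta_k$. Their centres lie within $2^{j+2}\eta_k$ of $\ln\beta_k$. They are also at least $2^j\eta_k/8$ apart, because $\ln(\beta_l/\beta_{l+1})\geq\eta_l/8$. So there are at most $65$ of them. Summing over $j$ and over the kept intervals gives $\sum_{l:\,\eta_l<1}1/\eta_l\leq130n$, which proves item 3.
\end{proof}

\subsection{The calorimetric test}

The following test works for every target and every $B$. It detects any discrepancy that is not explained by missing entropy in the coldest state.

\begin{theorem}\label{thm:calorimetry}
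Let $K$ be an $n$-qubit Hamiltonian, $B>0$ and $\delta\in(0,1)$. There is a non-adaptive algorithm that measures $K$ on
\[
O\Big(\delta^{-2}\big(n+\ln\tfrac{2+B\opn K}{\delta}\big)^2\Big)
\]
single copies, at inverse temperatures in $(0,B]$. With probability $\geq0.99$, it accepts if $H=K$ and rejects if
\[
d_B(H,K)\geq90\sqrt{\delta+\Sigma},\qquad\text{where }\Sigma=\max\{0,S_K(B)-S_H(B)\}.
\]
\end{theorem}

\begin{proof}
\textbf{The algorithm.} Take the schedule of Lemma~\ref{lem:schedule}. For a large constant $C$, set
\[
m=n+\ln\frac1\delta+\sum_{k=0}^L\frac1{t_k},\qquad\theta=\frac{\delta}{2000m},\qquad\tau=\frac1{4\theta},\qquad N_*=\frac{Cm}{\delta^2},\qquad N_k=\Big\lceil\frac{N_*}{t_k}\Big\rceil.
\]
Let $Q_k$ be $R_k$ with its eigenvalues clipped to $[1/\tau,\tau]$. Using Lemma~\ref{lem:witness} with $t=t_k$, define
\[
U_k=U(Q_k),\qquad V_k=V(Q_k),\qquad W_k=-\min\{X_k,\tau\}.
\]
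These observables are functions of $K$. Each $A\in\{U_k,V_k,W_k\}$ satisfies
\begin{equation}\label{eq:bounds}
\theta A\geq-1/2\qquad\text{and}\qquad|A|\leq2M_k.
\end{equation}
\begin{enumerate}
\item For $k\leq L$, measure $W_k$ on $\rho_k$. For $k<L$, measure $U_k$ on $\rho_k$ and $V_k$ on $\rho_{k+1}$. Use $N_k$ fresh copies for each observable.
\item From the outcomes $a_1,\dots,a_{N_k}$ of an observable $A$, compute $\widehat A=\frac1{\theta N_k}\sum_i\ln(1+\theta a_i)$.
\item Accept if, for all $0\leq j\leq L$,
\[
\widehat G_j:=\frac{\widehat W_j}{t_j}+\sum_{k<j}\frac{\widehat U_k+\widehat V_k}{t_k}-\big(S_K(\beta_j)-S_K(B)\big)\geq-\delta.
\]
\end{enumerate}
Let $G_j$ be the same expression with each $\widehat A$ replaced by the expectation of $A$ in the state on which it is measured.

\textbf{Correctness when $H=K$.} Without clipping, Lemma~\ref{lem:witness} is an equality. Clipping changes $U$ and $V$ only on eigenvectors where $M_k>\tau$, and there by at most $4M_k\leq16\theta M_k^2$. Each expectation therefore changes by at most $320\theta$. Also, $\Tr[\sigma_jW_j]\geq-\Tr[\sigma_jX_j]=0$.

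By \eqref{eq:bounds} and Lemma~\ref{lem:schedule}, every outcome has second moment at most $80$. For $x\geq-1/2$ we have $\ln(1+x)\geq x-x^2$ and $|\ln(1+x)|\leq2|x|$. The first inequality shows that $\E\widehat A$ is at most $80\theta$ below the expectation of $A$. Hence
\[
\E\widehat G_j\geq-800\theta m\geq-\delta/2.
\]
The second shows that each term $\widehat A/t_k$ has variance at most $320/(t_kN_*)$. These terms are independent, and their variances add up to at most $960m/N_*=960\delta^2/C$.

Apply Kolmogorov's maximal inequality to the partial sums over $k<j$, and Chebyshev's inequality with a union bound to the terms $\widehat W_j/t_j$. With probability at least $1-16\cdot960/C$, none of them deviates from its mean by more than $\delta/4$. In that case the algorithm accepts.

\textbf{Correctness for arbitrary $H$.} We first show that $\widehat G_j$ rarely overestimates $G_j$. For $\alpha=N_*/(t_kN_k)\leq1$, concavity gives $\E(1+\theta a_i)^\alpha\leq e^{\alpha\theta\E a_i}$. Multiplying over the independent outcomes that enter $\widehat G_j$, we obtain $\E\,e^{\theta N_*(\widehat G_j-G_j)}\leq1$. By Markov's inequality,
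\[
\Pr[\widehat G_j\geq G_j+\delta]\leq e^{-\theta N_*\delta}=e^{-C/2000}.
\]
So if $G_j<-2\delta$ for even one $j$, the algorithm rejects with probability $\geq0.99$.

It remains to show that $d_B(H,K)<90\sqrt{\delta+\Sigma}$ whenever $G_j\geq-2\delta$ for all $j$. Summing Lemma~\ref{lem:witness} over $k<j$ gives
\begin{equation}\label{eq:Gj}
G_j\leq\Tr[\rho_jW_j]/t_j+S(\rho_j)-S(\sigma_j)+\Sigma.
\end{equation}
Since $X_j/t_j=-\ln\sigma_j-S(\sigma_j)$, we can write
\[
W_j/t_j-S(\sigma_j)=\ln\bar\sigma_j,\qquad\text{where }\bar\sigma_j=\max\{\sigma_j,\,e^{-S(\sigma_j)-\tau/t_j}\}.
\]
Thus \eqref{eq:Gj} implies $\Tr[\rho_j(\ln\rho_j-\ln\bar\sigma_j)]\leq\Sigma+2\delta$. As $\tau\geq m$,
\[
\|\sqrt{\bar\sigma_j}-\sqrt{\sigma_j}\|_2^2\leq\Tr[\bar\sigma_j]-1\leq2^ne^{-m}\leq\delta.
\]
By \eqref{eq:helD} and the triangle inequality, $\hel(\rho_j,\sigma_j)^2\leq2(\Sigma+3\delta)+2\delta$. Corollary~\ref{cor:grid} then gives
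\[
d_B(H,K)\leq30\sqrt{2\Sigma+8\delta}+3\sqrt\delta<90\sqrt{\delta+\Sigma}.
\]

\textbf{Complexity analysis.} The number of copies is at most $3\sum_kN_k\leq6mN_*=O(m^2/\delta^2)$, and Lemma~\ref{lem:schedule} bounds $m$.
\end{proof}

\subsection{Witnessing the entropy of the coldest state}

When $S_K(B)$ is not small, we need a separate bound on $\Sigma$. The population of a single energy level reveals the partition function, and its response to temperature then reveals the entropy. A two-copy measurement checks that the level we watch is close to an eigenvector of the unknown state.

\begin{lemma}\label{lem:cold}
Let $p=\opn{\rho_K(B)}$ and $\delta\in(0,1)$. There is an algorithm that uses $O(n^4/(\delta p)^4)$ copies, at most two at a time, at inverse temperatures in $(0,B]$. With probability $\geq0.99$, it accepts if $H=K$ and rejects if $S_H(B)<S_K(B)-7\delta$.
\end{lemma}
\begin{proof}
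\textbf{The algorithm.} Let $|g\rangle$ be a ground state of $K$, and put $\eta=\delta/n^2$. With $\rho=\rho_H(B)$ and $\tilde\rho=\rho_H(B/(1+\eta))$, define
\[
q_0=\langle g|\rho|g\rangle,\qquad q_1=\langle g|\tilde\rho|g\rangle,\qquad q_2=\langle g|\tilde\rho^2|g\rangle.
\]
The last number is the expectation in $\tilde\rho^{\otimes2}$ of the self-adjoint part of $(|g\rangle\langle g|\otimes\Id)\,\mathrm{SWAP}$, which has norm at most $1$. Estimate all three numbers to additive error $\zeta=\eta\delta p^2/16$. Accept if each estimate is within $\zeta$ of its value for $H=K$.

\textbf{Correctness.} Assume that the estimates are accurate. If $H=K$, the algorithm accepts. For general $H$, we have $\rho=\tilde\rho^{1+\eta}/\Tr[\tilde\rho^{1+\eta}]$. H\"older's inequality gives $\langle g|\tilde\rho^{1+\eta}|g\rangle\leq q_1^{1-\eta}q_2^\eta$, and Jensen's inequality gives $\Tr[\tilde\rho^{1+\eta}]\geq e^{-\eta S(\tilde\rho)}$. Therefore
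\begin{equation}\label{eq:Xi}
S(\tilde\rho)\geq\Xi_H:=\frac1\eta\ln\frac{q_0}{q_1^{1-\eta}q_2^\eta}.
\end{equation}

For $H=K$, the vector $|g\rangle$ is an eigenvector, so $\Xi_K=-\eta^{-1}\ln\Tr[\tilde\rho^{1+\eta}]$. In this case
\[
0\leq D(\rho\|\tilde\rho)=\frac\eta{1+\eta}\big(\Xi_K-S_K(B)\big).
\]
Moreover, $q_0=p$ and $q_2=q_1^2$, and \eqref{eq:Xi} gives $p\leq2^{\eta n}q_1\leq2q_1$. So all three target values are at least $p^2/4$.

If the algorithm accepts $H$, each $q_i$ is thus within relative error $\eta\delta/2$ of its target value. Its logarithm is then within $\eta\delta$, so $\Xi_H\geq\Xi_K-2\delta\geq S_K(B)-2\delta$. Finally, \eqref{eq:thermo} and \eqref{eq:heat} give
\[
S_H(B)\geq S(\tilde\rho)-5n^2\eta\geq S_K(B)-7\delta.
\]

\textbf{Complexity analysis.} By Hoeffding's inequality, $O(1/\zeta^2)$ copies suffice.
\end{proof}

\subsection{Putting everything together}

For $\eps\in(0,1)$, let $\bar n=n+\ln((2+B\opn K)/\eps)$.

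\begin{theorem}\label{thm:main}
If $S_K(B)\leq(\eps/300)^2$, then Thermal Certification can be solved non-adaptively by measuring $K$ on $O(\bar n^2/\eps^4)$ single copies.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:calorimetry} with $\delta=(\eps/300)^2$. Since $S_H(B)\geq0$, we have $\Sigma\leq\delta$ for every $H$.
\end{proof}

\begin{theorem}\label{thm:general}
For every $K$ and $B>0$, Thermal Certification can be solved with $O(\bar n^2/\eps^4+n^4/(\eps^8p^4))$ copies, measured at most two at a time, where $p=\opn{\rho_K(B)}$.
\end{theorem}
\begin{proof}
Run the tests of Theorem~\ref{thm:calorimetry} and Lemma~\ref{lem:cold} with $\delta=(\eps/300)^2$, and accept if both accept. Suppose that $d_B(H,K)\geq\eps$. If $\Sigma>7\delta$, the second test rejects with probability $\geq0.99$. Otherwise $90\sqrt{\delta+\Sigma}<\eps$, and the first one does.
\end{proof}

\begin{remark}\label{rem:robust}
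Both algorithms succeed with probability $\geq0.98$. They therefore still work if each of their $N$ independent copies is prepared with trace-distance error $0.05/N$. For the same reason, they accept every $H$ with $d_B(H,K)\leq0.05/N$.
\end{remark}

\section{Lower bounds for certification}

\subsection{Random perturbations of the spectrum}

Fix an eigenbasis $\{|x\rangle\}$ of $K$, and view $\sigma_\beta=\rho_K(\beta)$ as a distribution on the labels $x$. We take $H=K+\Delta$, where $\Delta$ is a bounded random diagonal matrix whose entries are independent and vanish outside a set $\mathcal T$.

All the states are diagonal, so we may give the algorithm the label of each copy. Any quantum processing is then part of a randomised strategy that chooses $\beta_i$ from the past and receives $x_i$. Define the averaged weights and the averaged distribution by
\[
w_\beta(x)=\E\,e^{-\beta\Delta(x)},\qquad\bar z(\beta)=\sum_x\sigma_\beta(x)w_\beta(x),\qquad\nu_\beta(x)=\frac{\sigma_\beta(x)w_\beta(x)}{\bar z(\beta)}.
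\]

\begin{lemma}\label{lem:anneal}
Suppose that $\sigma_\beta(x)e^{-\beta\Delta(x)}\leq\kappa\,\bar z(\beta)$ for all $x\in\mathcal T$, all $\beta\leq B$ and all values of $\Delta$. For a strategy that uses $N$ copies, let $\mathbb P$ be the law of its transcript for the random $H$, and let $\mathbb Q$ be the law when the labels are drawn from $\nu_\beta$. Then $\mathbb P$ and $\mathbb Q$ are at total variation distance at most $2N^2\kappa$.
\end{lemma}
\begin{proof}
Under $\mathbb Q$, some label in $\mathcal T$ is repeated with probability at most $N^2\kappa$. Fix a transcript with no such repetition. By independence, $\prod_ie^{-\beta_i\Delta(x_i)}/w_{\beta_i}(x_i)$ is a probability density with respect to the law of $\Delta$. Write $\widetilde\E$ for the corresponding expectation, and let $z_\Delta(\beta)=\sum_x\sigma_\beta(x)e^{-\beta\Delta(x)}$.

The density changes the law of at most $N$ entries of $\Delta$, so $\widetilde\E\,z_\Delta(\beta)\leq(1+N\kappa)\bar z(\beta)$. The function $(z_1,\dots,z_N)\mapsto\prod_i1/z_i$ is convex on the positive orthant. At this transcript, we therefore have
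\[
\frac{d\mathbb P}{d\mathbb Q}=\widetilde\E\prod_{i}\frac{\bar z(\beta_i)}{z_\Delta(\beta_i)}\geq(1+N\kappa)^{-N}\geq1-N^2\kappa.
\]
Adding the two errors proves the lemma.
\end{proof}

\subsection{Limited cooling lower bound}

\begin{theorem}\label{thm:lbcold}
For every $K$, $B>0$ and $\eps\leq1/4$, Thermal Certification requires $\Omega(p^{-1/2})$ copies, where $p=\opn{\rho_K(B)}$.
\end{theorem}
\begin{proof}
We may assume that $p\leq1/90$. Let the entries $\Delta(x)$ be independent and uniform in $\{\pm1/B\}$, for all $x$. Then $w_\beta$ is constant and at least $1$, so $\nu_\beta=\sigma_\beta$. The largest eigenvalue of $\sigma_\beta$ is non-decreasing in $\beta$, so Lemma~\ref{lem:anneal} applies with $\kappa=ep$.

Let $u$ be the $\sigma_B$-mass of $\{x:\Delta(x)<0\}$. It has mean $1/2$ and variance at most $p/4$, so $u\in[1/3,2/3]$ with probability $\geq0.9$. In that case
\[
d_B(H,K)\geq\frac{e^2u}{e^2u+1-u}-u>\frac14.
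\]
A certifier thus accepts the random $H$ with probability at most $0.2$, and it accepts $K$ with probability at least $0.9$. Hence $2eN^2p\geq0.7$.
\end{proof}

\subsection{Unlimited cooling lower bound}

\begin{theorem}\label{thm:lbmain}
Let $K=\sum_{i=1}^n|1\rangle\langle1|_i$, $B\geq1/2$ and $2^{-cn}\leq\eps\leq1/12$. Then Thermal Certification requires $\Omega(n^2/\eps^4)$ copies.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. For $x\in\{0,1\}^n$, write $y=|x|/n$. Under $\sigma_\beta$, the bits are independent with mean $y_\beta=1/(1+e^\beta)$. Let $b(y)=\ln((1-y)/y)$, so that $b(y_\beta)=\beta$.

Let $\phi$ be the continuous function that equals $0$ on $[0,1/8]$, equals $1$ on $[1/4,1]$, and is linear in between. Put $\gamma=12\eps\leq1$. With independent uniform signs $\xi_x$, define
\[
\Delta(x)=\gamma\,\xi_x\,\phi(y)+\mu(y),\qquad\mu(y)=\int_0^y\gamma\phi'(v)\tanh\big(b(v)\gamma\phi(v)\big)\,dv.
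\]
Then $0\leq\mu\leq\gamma$ and $-1\leq\Delta\leq2$, and $\Delta$ vanishes outside $\mathcal T=\{y>1/8\}$.

\emph{The perturbed Hamiltonian is far from $K$.} Take $\beta=1/2$, so that $y_\beta>1/3$. With probability $1-o(1)$, both sets $\{y\geq1/4,\ \xi_x=\pm1\}$ have $\sigma_\beta$-mass at least $1/3$. On them, the ratio $\rho_H(\beta)/\sigma_\beta$ equals $\lambda e^{\mp\gamma/2}$ for a common $\lambda$. Therefore
\[
d_B(H,K)\geq\tfrac16\big(|\lambda e^{\gamma/2}-1|+|\lambda e^{-\gamma/2}-1|\big)\geq\tfrac16(1-e^{-\gamma})\geq\eps.
\]

\emph{Copies with $\beta\leq4$.} We have $\ln w_\beta(x)=g_\beta(y)$, where $g_\beta=\ln\cosh(\beta\gamma\phi)-\beta\mu$. By the choice of $\mu$,
\[
g_\beta'(y)=\beta\gamma\phi'(y)\Big[\tanh\big(\beta\gamma\phi(y)\big)-\tanh\big(b(y)\gamma\phi(y)\big)\Big].
\]
This vanishes outside $[1/8,1/4]$. Inside, its absolute value is at most $32\gamma^2|b(y_\beta)-b(y)|$. The function $b$ is Lipschitz on $[0.01,1/2]$, which contains $y_\beta$. Integrating, we get
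\[
|g_\beta(y)-g_\beta(y_\beta)|=O\big(\gamma^2(y-y_\beta)^2\big)\qquad\text{for all }y\in[0,1].
\]
Consequently,
\[
\chi^2(\nu_\beta\|\sigma_\beta)=\frac{\Var_{\sigma_\beta}(w_\beta)}{\bar z(\beta)^2}=O\big(\gamma^4\,\E_{\sigma_\beta}(y-y_\beta)^4\big)=O(\gamma^4/n^2).
\]
In this range we also have $\sigma_\beta(x)e^{-\beta\Delta(x)}/\bar z(\beta)\leq e^{12}(1+e^{-4})^{-n}$.

\emph{Copies with $\beta>4$.} Here
\[
\sigma_\beta(\mathcal T)\leq\sum_{|x|>n/8}e^{-\beta|x|}\leq e^{-(\beta-2)n/8}(1+e^{-2})^n\leq e^{-\beta n/40}.
\]
We have $w_\beta=1$ outside $\mathcal T$, and $e^{-\beta\Delta}\leq e^\beta$ everywhere. Hence $\bar z(\beta)\geq1/2$, and
\[
\chi^2(\nu_\beta\|\sigma_\beta)\leq4e^{2\beta}\sigma_\beta(\mathcal T)\leq4e^{-n/20}.
\]
The same bound holds for $\sigma_\beta(x)e^{-\beta\Delta(x)}/\bar z(\beta)$ when $x\in\mathcal T$.

\emph{Conclusion.} Lemma~\ref{lem:anneal} applies with $\kappa=e^{-\Omega(n)}$. Next, compare $\mathbb Q$ with the transcript for $H=K$, using $D\leq\chi^2$, the chain rule and Pinsker's inequality. A certifier with $N$ copies must satisfy
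\[
0.7\leq N^2e^{-\Omega(n)}+O\Big(\sqrt{N(\gamma^4/n^2+e^{-n/20})}\Big).
\]
So $N=\Omega(\min\{n^2/\eps^4,e^{\Omega(n)}\})$, which is the claim when $c$ is small enough.
\end{proof}

\subsection{Total time evolution lower bound}

The same target cannot be certified efficiently in the access model of \cite{Abbas}. This is an instance of the analogue search lower bound of Farhi and Gutmann \cite{FG}.

\begin{theorem}\label{thm:dyn}
Let $K=\sum_i|1\rangle\langle1|_i$ and $B\geq1$. Distinguishing $H=K$ from $d_B(H,K)\geq1/2$ with queries to $e^{-itH}$ requires total evolution time $\Omega(2^{n/2}/n)$, even if $\opn H\leq3n$.
\end{theorem}
\begin{proof}
Let $H_x=K-2n|x\rangle\langle x|$. At $\beta=1$, the label $x$ has probability at least $e^n/(e^n+2^n)$ under $H_x$ and at most $(1+1/e)^{-n}$ under $K$. So $d_B(H_x,K)\geq1/2$ for large $n$.

Purify the algorithm, and let $|\psi(t)\rangle$ be its state after evolution time $t$ under $K$. By Duhamel's formula, the final states under $K$ and $H_x$ are at distance at most $2n\int_0^T\|(|x\rangle\langle x|\otimes\Id)\psi(t)\|\,dt$. The average of this quantity over $x$ is at most $2nT2^{-n/2}$, and it must be $\Omega(1)$.
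\end{proof}

\section{Efficient certification and learning}\label{sec:efficient}

\subsection{A sum rule}

At a polynomial cost in copies, the mean and the variance of $K$ can replace its full distribution. Define
\[
\mathcal L_\beta(K)=n\ln2+2\int_0^\beta\big(\langle K\rangle_\beta-\langle K\rangle_x\big)\,dx+\int_0^\beta x\Var_x(K)\,dx.
\]
Recall that all expectations are taken in the Gibbs states of $H$.

\begin{lemma}\label{lem:sumrule}
For all Hamiltonians $H,K$ and all $\beta\geq0$,
\[
\mathcal L_\beta(K)=S_H(\beta)+\int_0^\beta x\Var_x(H-K)\,dx.
\]
In particular:
\begin{enumerate}
\item $0\leq\mathcal L_\beta(K)-S_H(\beta)\leq\mathcal L_B(K)$ for every $\beta\leq B$;
\item if $\Tr H=\Tr K$, $\opn H\leq\Lambda$ and $B\geq1/\Lambda$, then $\|H-K\|_{\ell_2}\leq4\Lambda\sqrt{\mathcal L_B(K)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $H$ commutes with $\rho_H(x)$, we have $\partial_x\langle K\rangle_x=\langle H\rangle_x\langle K\rangle_x-\frac12\langle HK+KH\rangle_x$. With \eqref{eq:thermo}, this gives
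\[
x\Var_x(H-K)=-S_H'(x)+2x\,\partial_x\langle K\rangle_x+x\Var_x(K).
\]
Integrating over $[0,\beta]$, with an integration by parts in the middle term, proves the identity. Item 1 follows because $S_H(B)\geq0$.

For item 2, note that $\rho_H(x)\geq e^{-2}\Id/2^n$ when $x\leq1/\Lambda$. For these $x$ we get $\Var_x(H-K)\geq e^{-2}\|H-K\|_{\ell_2}^2$. Hence $\mathcal L_B(K)\geq\|H-K\|_{\ell_2}^2/(2e^2\Lambda^2)$.
\end{proof}

Item 1 says that a small value of $\mathcal L_B(K)$ certifies an estimate of the entropy at every temperature. The exact case is a rigidity statement.

\begin{corollary}
Let $K$ have a unique ground state. If $K$ has the same mean and variance in $\rho_H(\beta)$ as in $\rho_K(\beta)$ for all $\beta\geq0$, then $H-K$ is a multiple of the identity.
\end{corollary}
\begin{proof}
The number $\mathcal L_B(K)$ takes the same value as for $H=K$, namely $S_K(B)$, which tends to $0$ as $B\to\infty$. So $H-K$ has zero variance in a state of full rank.
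\end{proof}

\begin{lemma}\label{lem:estimate}
Let $K$ be $s$-sparse with coefficients $k_P\in[-1,1]$, let $B\geq1$, and let $\beta\leq B$. Then $\mathcal L_\beta(K)$ can be estimated to error $\delta$, with failure probability $\zeta$, from single-qubit measurements on $O((sB)^4\delta^{-2}\ln(2/\zeta))$ copies, in time polynomial in $n$ and the number of copies.
\end{lemma}
\begin{proof}
We may assume that the support has size exactly $s$. Draw $P$ and $Q$ independently and uniformly from it, and draw $x$ uniformly from $[0,\beta]$. Measure $P$ on $\rho_H(\beta)$, with outcome $o_1$. Measure $P$, $Q$ and $(PQ+QP)/2$ on three copies of $\rho_H(x)$, with outcomes $o_2,o_3,o_4$. The last observable is zero or a signed Pauli string, so single-qubit measurements suffice. The variable
\[
2\beta s\,k_P(o_1-o_2)+\beta xs^2\,k_Pk_Q(o_4-o_2o_3)
\]
has mean $\mathcal L_\beta(K)-n\ln2$ and absolute value at most $6(sB)^2$. Hoeffding's inequality completes the proof.
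\end{proof}

\subsection{Checking a hypothesis}

\begin{theorem}\label{thm:efficient}
Let $K$ be $s$-sparse with coefficients in $[-1,1]$. Let $B\geq1$, $\eps\in(0,1)$ and $\alpha=(\eps/100)^2$. Suppose that $\ln Z_K(\beta)$ is available to error $\alpha/2$ for $\beta\leq B$. Then there is an algorithm with single-qubit measurements and running time $\poly(n,s,B,1/\eps)$ that, for every $H$ and with probability $\geq0.95$:
\begin{enumerate}
\item accepts if $S_H(B)\leq\alpha$ and $\opn{H-K}\leq\alpha/B$;
\item rejects if $d_B(H,K)\geq\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The algorithm.} Let $J=\lceil sB/\alpha\rceil$ and $\beta_k=B(1-k/J)$ for $0\leq k<J$. By \eqref{eq:lip} and $\opn K\leq s$, this is an $\alpha$-schedule for $K$. Estimate, to error $\alpha$, the number $\mathcal L_B(K)$ and the numbers
\[
F_k=\beta_k\langle K\rangle_{\beta_k}+\ln Z_K(\beta_k)-\mathcal L_{\beta_k}(K).
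\]
Accept if all the estimates are at most $3\alpha$.

\textbf{Correctness.} Assume that the estimates are accurate. By \eqref{eq:free} and Lemma~\ref{lem:sumrule},
\[
F_k\leq D(\rho_k\|\sigma_k)\leq F_k+\mathcal L_B(K).
\]
In the first case, $\mathcal L_B(K)\leq\alpha+\alpha^2/2$, and $F_k\leq2\alpha$ by \eqref{eq:Dop}. So the algorithm accepts. Conversely, acceptance implies $D(\rho_k\|\sigma_k)\leq8\alpha$ for every $k$. Corollary~\ref{cor:grid} then gives $d_B(H,K)\leq30\sqrt{8\alpha}+3\sqrt\alpha<\eps$.

\textbf{Complexity analysis.} We call Lemma~\ref{lem:estimate} and estimate $\langle K\rangle_{\beta_k}$ a total of $O(J)$ times, each with error $\Theta(\alpha)$ and failure probability $\Theta(1/J)$.
\end{proof}

The free energies can be obtained in polynomial time if a trusted device prepares the Gibbs states of $K$, because $\ln Z_K(\beta)=n\ln2-\int_0^\beta\Tr[\rho_K(x)K]\,dx$.

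\subsection{Learning without a promise}

We say that an algorithm \emph{learns a class $\mathcal A$ without a promise} if it either rejects or outputs a Hamiltonian, and the following two conditions hold. For every $H$, it outputs a Hamiltonian at distance $\geq\eps$ from $H$ with probability at most $0.1$. For $H\in\mathcal A$, it rejects with probability at most $0.1$. We take all Hamiltonians to be traceless.

\begin{corollary}\label{cor:learning}
Let $B\geq1$ and $\eps\in(0,1)$. Let $\mathcal C$ be the set of combinations of $s$ given non-identity Pauli strings with coefficients in $[-1,1]$.
\begin{enumerate}
\item The class $\{H\in\mathcal C:S_H(B)\leq(\eps/100)^2\}$ can be learned without a promise in $d_B$. The algorithm makes single-qubit measurements on Gibbs states and runs in time $\poly(n,s,B,1/\eps)$, given the free energies of its hypothesis as in Theorem~\ref{thm:efficient}.
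\item The same holds with $\mathcal C$ replaced by all $s$-sparse Hamiltonians with coefficients in $[-1,1]$, if the algorithm may also run the experiments of \cite{Abbas}, with total evolution time $\widetilde O(s^2B/\eps^2)$.
\item Let $\Lambda\geq1$. Among Hamiltonians with $\opn H\leq\Lambda$, the class $\{H\in\mathcal C:S_H(B)\leq(\eps/(8\Lambda))^2\}$ can be learned without any further promise in the $\ell_2$-norm. The algorithm makes single-qubit measurements on Gibbs states, runs in time $\poly(n,s,B,\Lambda,1/\eps)$, and uses no free energies.
\end{enumerate}
\end{corollary}
\begin{proof}
If $H=\sum_Ph_PP\in\mathcal C$ and $\beta s\leq1$, a Taylor expansion gives $\langle P\rangle_\beta=-\beta h_P+O(\beta^2s^2)$. Given $\xi\in(0,1)$, take $\beta=c\xi/s^3$, estimate the numbers $-\langle P\rangle_\beta/\beta$, and clip them to $[-1,1]$. In time $\poly(n,s,1/\xi)$ this produces some $K\in\mathcal C$. If $H\in\mathcal C$, then $\opn{H-K}\leq\xi$ with probability $\geq0.95$.

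For item 1, take $\xi=(\eps/100)^2/B$, and check $K$ on fresh copies with Theorem~\ref{thm:efficient}.

For item 2, obtain $K$ from \cite[Section 3.3]{Abbas} instead. For an $s$-sparse $H$ with coefficients in $[-1,1]$, that algorithm uses evolution time $\widetilde O(s^2/\xi)$ and returns, with probability $\geq0.95$, an $s$-sparse Hamiltonian whose coefficients have total error at most $\xi$. Reject if its output is not $s$-sparse. Otherwise clip the coefficients and check as before.

For item 3, let $\delta=(\eps/(8\Lambda))^2$ and $\xi=\sqrt\delta/B$. Estimate $\mathcal L_B(K)$ to error $\delta/2$, and output $K$ if the estimate is at most $2\delta$. For $H$ in the class, Lemma~\ref{lem:sumrule} gives $\mathcal L_B(K)\leq3\delta/2$, so $K$ is output. Whenever $K$ is output, the same lemma gives $\|H-K\|_{\ell_2}\leq4\Lambda\sqrt{5\delta/2}<\eps$.
\end{proof}

Taking all Pauli strings of weight at most a constant $k$ shows that the locality promise in Hamiltonian learning from Gibbs states can itself be verified with polynomially many copies, provided that the system reaches low entropy at an inverse-polynomial temperature.

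\end{document}
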